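# Necessary and sufficient mixing rates for asymptotic normality of the weighted regression estimator under $(\alpha,\beta)$-mixing errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which rates of $(\alpha,\beta)$-mixing, $0\le\alpha,\beta<1$, guarantee that the weighted estimator in fixed design regression, centered and divided by its standard deviation, is asymptotically normal. The errors are centered, not necessarily stationary, and stochastically dominated by a variable with a finite moment of order $r\ge2$. The weights satisfy the usual conditions, which include a lower bound on the variance of the estimator. Let the mixing coefficients be $O(\ell(n))$, where $0<\ell(n)\downarrow0$. If $\alpha+\beta>1$, every rate suffices. If $\alpha+\beta=1$, the exact condition is that $r>2$ or $\sum\ell(n)/n<\infty$. If $\alpha+\beta<1$, it is that $r>2$ and $\sup_n\sum_{k=n}^{n^2}k^{2/(r-2)}\ell(k)^{1/(1-\alpha-\beta)}<\infty$. For every other rate, normality fails for some strictly stationary errors and equal weights. Strong mixing and $\rho$-mixing are special cases.

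*Mathematics subject classification (2020):* 60F05, 60G10, 62G20.

*Keywords and phrases:* Weighted estimator, asymptotic normality, $(\alpha,\beta)$-mixing, strong mixing, variance inequality.

## 1. Introduction

Confidence statements in nonparametric regression rest on a normal approximation. For serially dependent data, one needs to know how much dependence this approximation tolerates. We study the model
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\tag{1.1}$$
with nonrandom design points, and the estimator of Georgiev (1985),
$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_{ni}.\tag{1.2}$$
With $\sigma_n^2(x)=\operatorname{Var}g_n(x)$, the property of interest is
$$\sigma_n^{-1}(x)\{g_n(x)-Eg_n(x)\}\xrightarrow{d}N(0,1).\tag{1.3}$$
Sufficient conditions were given by Roussas et al. (1992) for strongly mixing errors, by Liang and Jing (2005) for negatively associated errors, and by Samura et al. (2024) for $(\alpha,\beta)$-mixing errors.

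The last notion comes from Bradley and Bryc (1985). For $0\le x,y\le1$, put
$$\lambda_{x,y}(\mathcal A,\mathcal B)=\sup\frac{|\operatorname{Cov}(U,V)|}{\|U\|_{1/x}\|V\|_{1/y}},$$
where $U$ and $V$ are bounded and measurable with respect to $\mathcal A$ and $\mathcal B$, and $1/0=\infty$. For a finite or infinite sequence $\{X_t\}$, put
$$\lambda_{x,y}(k)=\sup_i\lambda_{x,y}\big(\sigma(X_t,t\le i),\sigma(X_t,t\ge i+k)\big).$$
We fix $0\le\alpha,\beta<1$ and write $\lambda=\lambda_{\alpha,\beta}$.

**Definition 1.1.** A sequence is $(\alpha,\beta)$-mixing if $\lambda(k)\to0$.

**Definition 1.2.** A family of variables is stochastically dominated by $X\ge0$ if each member $\xi$ satisfies $P(|\xi|>t)\le P(X>t)$ for all $t\ge0$.

Samura et al. (2024) proved (1.3) for $\alpha+\beta=1$. They assumed a moment of order $r>2$, several conditions on block lengths, and $\sum_n\lambda(n)^{\frac1{2\alpha}\wedge\frac1{2\beta}}<\infty$. The sharpest earlier results concern two particular pairs $(\alpha,\beta)$.

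The coefficient $\rho=\lambda_{1/2,1/2}$ is the maximal correlation. For stationary $\rho$-mixing sequences whose sums have variance tending to infinity, Ibragimov (1975) proved the central limit theorem if $r>2$ or $\sum\rho(2^j)<\infty$. Utev (1990) and Peligrad and Utev (1997) treated arrays and weighted sums under the latter condition, and Bradley (1987) showed that it is essentially sharp. Intermediate moment conditions were studied by Peligrad (1987) and Matsui (2026). On the line $\alpha+\beta=1$ with $r=2$, these results require $\sum_j\lambda(2^j)^{\frac1{2\alpha}\wedge\frac1{2\beta}}<\infty$.

The coefficient $\lambda_{0,0}$ is four times the strong mixing coefficient. Here the standard condition is $\sum k^{2/(r-2)}\lambda_{0,0}(k)<\infty$; see Doukhan et al. (1994) and, for weighted sums, Peligrad and Utev (1997). Herrndorf (1983) showed that no positive rate suffices when $r=2$. Merlevède and Peligrad (2000) allowed a slower rate for stationary sums by changing the normalization. The two-part mixing condition of Bradley and Peligrad (1986) and Peligrad (1992) lies between strong mixing and $\rho$-mixing. It is the closest precedent for our results with $0<\alpha+\beta<1$.

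Our aim is a necessary and sufficient condition for all $0\le\alpha,\beta<1$, all $2\le r<\infty$ and all nonincreasing rates, under the weight conditions of Samura et al. On the line $\alpha+\beta=1$ the exponent $\frac1{2\alpha}\wedge\frac1{2\beta}$ disappears. Above the line no rate is needed, even with two moments. Below it the criterion is not the convergence of a series, and as far as we know it is new even for strong mixing.

Section 2 contains the results and examples, and Section 3 the proofs. We write
$$\delta=1-\alpha-\beta.$$
The letters $C,c$ denote positive constants that may change from line to line. An interval is a set of consecutive integers, and $S_I$ is the sum over $I$ of the variables under discussion.

## 2. Main results and examples

### 2.1. Main results

Fix $2\le r<\infty$ and a positive nonincreasing sequence $\ell(k)\to0$. We suppress the point $x$ and put $w_n=\max_i|w_{ni}|$.

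**Assumption A1.** The errors $\varepsilon_{ni}$ are centered and stochastically dominated by a variable $X$ with $EX^r<\infty$.

**Assumption A2.** $0<w_n\to0$, $\ \sum_i|w_{ni}|\le C$, $\ w_n=O(\sum_iw_{ni}^2)$ and $\sum_iw_{ni}^2=O(\sigma_n^2)$.

**Assumption A3.** The rows $\{\varepsilon_{ni},1\le i\le n\}$ satisfy $\lambda(k)=O(\ell(k))$ as $k\to\infty$, uniformly in $n$.

**Remark 2.1.** Assumption A2 is that of Samura et al. (2024), together with $w_n\to0$, which follows from their block conditions. Identically distributed errors with mean zero and a finite $r$th moment satisfy A1.

**Theorem 2.1.** *Let $0\le\alpha,\beta<1$. The following statements are equivalent.*

*(a) Relation (1.3) holds for all errors and weights satisfying A1–A3.*

*(b) The partial sums $S_n$ satisfy $S_n/\sqrt{\operatorname{Var}S_n}\xrightarrow{d}N(0,1)$ for every centered strictly stationary sequence with a finite $r$th moment, $\lambda(k)=O(\ell(k))$ and $\operatorname{Var}S_n\ge n$.*

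*(c) One of the following holds:*

- *$\alpha+\beta>1$;*
- *$\alpha+\beta=1$, and either $r>2$ or $\sum_k\ell(k)/k<\infty$;*
- *$\alpha+\beta<1$, $r>2$, and*
$$\sup_{n\ge1}\sum_{k=n}^{n^2}k^{2/(r-2)}\ell(k)^{1/(1-\alpha-\beta)}<\infty.\tag{2.1}$$

For $\alpha+\beta=1$ and $r=2$, the main step is a variance inequality. It also shows that in Ibragimov's condition the maximal correlation may be replaced by any coefficient on this line.

**Theorem 2.2.** *Let $\alpha+\beta=1$ and $0<\alpha<1$. Let $\{X_i\}$ be centered and square integrable, with $\sum_k\lambda(k)/k<\infty$. Then*
$$\operatorname{Var}S_n\le Cn\max_{i\le n}EX_i^2,\tag{2.2}$$
*where $C$ depends only on $\alpha$ and on a bound for $\lambda(\cdot)$ satisfying the same summability condition. If $\{X_i\}$ is also strictly stationary and $\sup_n\operatorname{Var}S_n=\infty$, then $\liminf n^{-1}\operatorname{Var}S_n>0$ and $S_n/\sqrt{\operatorname{Var}S_n}\xrightarrow{d}N(0,1)$.*

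**Remark 2.2.** Theorem 2.2 cannot be reduced to the $\rho$-mixing case by comparing coefficients. Let $\alpha>1/2$. Take an earlier event $A$ and a later event $B\subset A$, of probabilities $1/2$ and $t\le1/4$. Their $\sigma$-fields have $\lambda\asymp t^\alpha$ and $\rho\asymp t^{1/2}$. Now place independent pairs of such indicators in disjoint time intervals, the $j$th pair at distance $2^j$ and with $t\asymp j^{-2}$. Then $\sum\lambda(2^j)<\infty$, while $\sum\rho(2^j)=\infty$.

### 2.2. Examples

For common rates, Theorem 2.1 reads as follows.

| Region | Moments | Rate $\ell(n)$ | A1–A3 imply (1.3) |
|---|---|---|---|
| $\delta<0$ | $r\ge2$ | any | always |
| $\delta=0$ | $r>2$ | any | always |
| $\delta=0$ | $r=2$ | $(\log n)^{-b}$ | iff $b>1$ |
| $\delta>0$ | $r>2$ | $n^{-a}$ | iff $a>\delta r/(r-2)$ |
| $\delta>0$ | $r>2$ | $n^{-\delta r/(r-2)}(\log n)^{-b}$ | iff $b\ge\delta$ |
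| $\delta>0$ | $r=2$ | any | never |

The second row is essentially Ibragimov's theorem, and the last is Herrndorf's. In the third row, comparison with $\rho$ would require $b>2\max(\alpha,\beta)$. For strong mixing, the fifth row includes $b=1$, where the classical series diverges. The necessity statements refer to the normalization $\sigma_n$ in (1.3).

## 3. Proofs of the main results

We begin with the lemmas. The first is the interpolation principle of Bradley and Bryc (1985). Note that $\lambda_{x,y}$ is nondecreasing in $x$ and in $y$.

**Lemma 3.1.** *If $(x,y)=\theta(x_0,y_0)+(1-\theta)(z,1-z)$ with $0<\theta\le1$ and $x_0,y_0,z\in[0,1]$, then $\lambda_{x,y}\le4\lambda_{x_0,y_0}^\theta$. In particular, for $0<z<1$:*

*(i) if $\delta\le0$, then $\lambda_{z,1-z}\le4\lambda^\theta$ with $\theta=\frac z\alpha\wedge\frac{1-z}{1-\alpha}$;*

*(ii) if $\delta\ne0$, then $\lambda_{(1-d)z,(1-d)(1-z)}\le4\lambda^{d/\delta}$ whenever $d/\delta$ is positive and small enough.*

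*Proof.* On complex functions, the covariance form has norm at most $4\lambda_{x_0,y_0}$ at $(x_0,y_0)$ and at most $2$ at $(z,1-z)$. The Riesz–Thorin theorem gives the first claim. For (i), use $\lambda_{\alpha,1-\alpha}\le\lambda$ and interpolate with $(0,1)$ or $(1,0)$. For (ii), the vector $(1-d)(z,1-z)-(d/\delta)(\alpha,\beta)$ has positive coordinates with sum $1-d/\delta$. □

Let $e\ge2$, and let $U,V$ be measurable with respect to the two $\sigma$-fields, in either order. Part (ii) gives
$$|\operatorname{Cov}(|U|^{e-1},|V|)|\le4\lambda^{d/\delta}\|U\|_{e/(1-d)}^{e-1}\|V\|_{e/(1-d)}.\tag{3.1}$$
For $e=2$, the same bound holds for $|\operatorname{Cov}(U,V)|$.

We use three further standard facts. First, for $p>2$ and at most four summands,
$$\Big|\sum x_i\Big|^p\le\sum|x_i|^p+C\sum_{i\ne k}|x_i|^{p-1}|x_k|.\tag{3.2}$$

Second, for centered $U_1,\dots,U_k$ and $2<p\le3$,
$$\Big|Ee^{it\sum U_j}-e^{-t^2\sum EU_j^2/2}\Big|\le4k\lambda(1)+C|t|^p\sum E|U_j|^p.\tag{3.3}$$
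To see this, separate the factors $e^{itU_j}$ one at a time, using $\lambda_{0,0}\le\lambda$, and apply Taylor's formula to each.

Third, we use the Whitney decomposition. For $j\ge0$, let $\mathcal W_j$ consist of the pairs $(I,I')$ of nonadjacent dyadic intervals of length $2^j$, with $I$ before $I'$, whose parents are adjacent. We intersect these intervals with $[1,n]$ and discard pairs with an empty member. Every $(i,k)\in[1,n]^2$ with $k-i\ge2$ lies in exactly one product $I\times I'$, and then $2^j<k-i<2^{j+2}$. Each interval occurs at most twice in each position, and $|\mathcal W_j|\le2n2^{-j}$.

The next lemma is a Rosenthal inequality involving the true variance of the sum. Its proof develops the halving argument of Ibragimov (1975).

**Lemma 3.2.** *Let $p>2$. Suppose that $\delta=0$ and $\eta>0$, or that $\delta<0$ and $\eta=0$. If $Y_1,\dots,Y_k\in L_p$ are centered and $\lambda(1)$ is small enough, then*
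$$E\Big|\sum Y_i\Big|^p\le C\Big\{\Big(\operatorname{Var}\sum Y_i\Big)^{p/2}+k^\eta\sum E|Y_i|^p\Big\}.$$
*The constant and the smallness threshold depend only on $\alpha,\beta,p,\eta$.*

*Proof.* Let $U_1,U_2,\dots$ be at most four variables that depend on disjoint intervals. Put $A=\sum E|U_i|^p$ and $y=(\sum EU_i^2)^{p/2}$. By Lemma 3.1(i), for some $\theta>0$ and $i\ne k$,
$$E|U_i|^{p-1}|U_k|\le\|U_i\|_p^{p-1}\|U_k\|_2+4\lambda(1)^\theta A.$$
For any $\kappa>1$, (3.2) and Young's inequality therefore give
$$E\Big|\sum U_i\Big|^p\le\kappa A+C_\kappa y\tag{3.4}$$
when $\lambda(1)$ is small.

If $\delta<0$, use (3.1) instead, with $e=p$ and $d<0$ close to zero. The norm of order $p/(1-d)<p$ is at most $\|\cdot\|_2^\omega\|\cdot\|_p^{1-\omega}$ for some $\omega\in(0,1)$. Thus $E|\sum U_i|^p\le A+Cy^\omega A^{1-\omega}$. In both cases,
$$\Big(E\Big|\sum U_i\Big|^p\Big)^\omega\le(\kappa A)^\omega+Cy^\omega,\tag{3.5}$$
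where $\omega=1$ if $\delta=0$, and $\kappa=1$ if $\delta<0$.

Write $v(I)=\operatorname{Var}S_I$ and $\rho=\rho(1)$. If $I$ is divided into at most four intervals $I_t$, then $|v(I)-\sum v(I_t)|\le3\rho\sum v(I_t)$. Suppose $|I|\ge2$ and $v(I)>0$. Let $i$ be the first index with $v(I\cap[1,i])>v(I)/2$. Cut $I$ just before $i$, just after $i$, and in the middle.

Every piece has length at most $2|I|/3$. The pieces other than $\{i\}$ have variances at most $(1/2+C\rho)v(I)$, with total at most $(1+C\rho)v(I)$. For small $\rho$, these pieces therefore satisfy
$$\sum v(I_t)^{p/2}\le\vartheta v(I)^{p/2},\qquad\vartheta=\vartheta(p)<1.$$
Take $\kappa\le(3/2)^\eta$ with $\kappa\vartheta<1$.

The function $F(a,b)=(a^\omega+Bb^\omega)^{1/\omega}$ is concave and homogeneous, hence superadditive. Put $x_I=\sum_{i\in I}E|Y_i|^p$. We prove by induction on $|I|$ that
$$E|S_I|^p\le F\big(|I|^\eta x_I,\ v(I)^{p/2}\big).$$
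This is clear if $|I|=1$ or $v(I)=0$. Otherwise use the partition above, noting that $E|Y_i|^p=F(x_{\{i\}},0)$. The induction hypothesis yields $\kappa A\le F(|I|^\eta x_I,\kappa\vartheta v(I)^{p/2})$. Now (3.5) completes the induction, provided $B\{1-(\kappa\vartheta)^\omega\}$ exceeds a fixed constant. □

**Lemma 3.3.** *Let $2<p\le3$, and let $\delta,\eta$ be as in Lemma 3.2. Consider a sequence of rows $Y_1,\dots,Y_k$ of centered variables such that $\operatorname{Var}\sum Y_i=1$, $\lambda(1)\to0$ and $k^\eta\sum E|Y_i|^p\to0$. Then $\sum Y_i\xrightarrow{d}N(0,1)$.*

*Proof.* We have $\rho(1)\to0$ and $\max\|Y_i\|_2\to0$. Fix an integer $K$. Form consecutive groups, closing each one as soon as the variance of its sum exceeds $1/K$. If $K+1$ groups were closed, the total variance would be at least $\{1-(K+1)\rho(1)\}(K+1)/K$, which eventually exceeds $1$.

So there are eventually at most $K+1$ groups. Their sums $U_j$ satisfy $EU_j^2\le1/K+o(1)$ and $\sum EU_j^2\to1$. Lemma 3.2 gives $\limsup\sum E|U_j|^p\le CK^{1-p/2}$. Apply (3.3), and let $K\to\infty$. □

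**Lemma 3.4.** *Let $\delta<0$, and let $Z_i\ge0$ have mixing coefficients bounded as in A3. Then $S=\sum Z_i$ satisfies*
$$ES^e\le C\Big\{(ES)^e+\sum EZ_i^e\Big\},\qquad e=2,3.$$

*Proof.* By splitting into finitely many residue classes, we may assume that $\lambda(1)$ is small. Lemma 3.2 gives $ES^3\le C\{(ES^2)^{3/2}+\sum EZ_i^3\}$. Since $(ES^2)^2\le ES\cdot ES^3$, Young's inequality proves the case $e=3$. Applying it to $Z_iI(Z_i\le t)$, we obtain
$$P(S>t)\le\sum P(Z_i>t)+Ct^{-3}\Big\{(ES)^3+\sum EZ_i^3I(Z_i\le t)\Big\}.$$
Multiply by $2t$ and integrate over $t>ES$ to get the case $e=2$. □

The following two lemmas concern $\delta=0$. Put $\Lambda=\sum_{j\ge0}\lambda(2^j)$. The first shows that rare events cannot form large clusters.

**Lemma 3.5.** *Let $\delta=0$ and $p=1/\beta>2$. Let $Z_1,\dots,Z_n$ be indicators with sum $N$ and $EN\le6$. If $\Lambda$ is small enough, then $EN^p\le C\,EN$. The constant and the threshold depend only on $p$.*

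*Proof.* Put $q=1/\alpha$, $N_k=\sum_{i\le k}Z_i$ and $\Delta_i=N_i^{p-1}-N_{i-1}^{p-1}\ge0$. Since $N_k\le N_{k-2}+2$,
$$N^p\le p\sum_kZ_kN_k^{p-1}\le CN+C\sum_{k-i\ge2}\Delta_iZ_k.$$
Write $\Delta_I$ and $Z_I$ for the sums over $I$. Over disjoint intervals, $\sum\Delta_I^q\le N^p$ and $\sum Z_I^p\le N^p$. Also, $\Delta_I$ depends only on indices up to $\max I$. Hölder's inequality gives
$$\sum_{\mathcal W_j}|\operatorname{Cov}(\Delta_I,Z_{I'})|\le\lambda(2^j)\sum_{\mathcal W_j}\|\Delta_I\|_q\|Z_{I'}\|_p\le2\lambda(2^j)EN^p.$$
Consequently $EN^p\le C\{EN+6EN^{p-1}+2\Lambda EN^p\}$. Use $N^{p-1}\le\epsilon N^p+C_\epsilon N$, with $\epsilon$ and $\Lambda$ small. □

**Lemma 3.6.** *Let $\delta=0$. There is $\Lambda_0=\Lambda_0(\alpha)>0$ such that $\Lambda\le\Lambda_0$ and $\max EX_i^2\le1$ imply*
$$\Big|\operatorname{Var}\sum_{i=1}^nX_i-\sum_{i=1}^n\operatorname{Var}X_i\Big|\le\frac n2.$$

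*Proof.* Reversing time interchanges $\alpha$ and $\beta$, so we assume $\alpha\ge\beta$. Put $p=1/\beta$, $q=1/\alpha$ and $\gamma=1/2-1/p$, and take $\Lambda\le1$.

Let $K\ge1$ be the least constant such that $\operatorname{Var}\sum_{i\in I}f_i\le K|I|$ for all intervals $I\subset[1,n]$ and all functions $f_i$ of $X_i$ with $Ef_i^2\le1$. Clearly $K\le n$. We shall prove that all such functions satisfy
$$\Big|\sum_{i<k}\operatorname{Cov}(f_i,f_k)\Big|\le CK\Lambda^{1/p}n.\tag{3.6}$$
The same proof applies to every subinterval. Hence $K\le1+CK\Lambda^{1/p}$, so $K\le2$ for small $\Lambda$, and (3.6) gives the lemma.

Adjacent indices contribute at most $n\rho(1)\le4n\Lambda^{1/2}$. If $p=2$, each pair in $\mathcal W_j$ contributes at most $\lambda(2^j)K2^j$, which proves (3.6). Assume now that $p>2$.

For $l\ge1$, let $A_i^l=\{2^{l-1}<f_i^2\le2^l\}$ and
$$N_I^l=\sum_{i\in I}I(A_i^l),\qquad D_I^l=\sum_{i\in I}f_iI(A_i^l),\qquad m_l=2^lEN^l_{[1,n]}.$$
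Then $|D_I^l|\le2^{l/2}N_I^l$ and $\sum_lm_l\le2n$. If $|I|\le3\cdot2^l$, then $EN_I^l\le6$, and Lemma 3.5 gives
$$E(N_I^l)^q\le E(N_I^l)^p\le C\,EN_I^l.\tag{3.7}$$

For dyadic $I$ of length $2^j$, let $G_I$ be the centered sum of $f_iI(f_i^2\le2^j)$ over $I$. If $I_1,I_2$ are the halves of $I$, then $G_I=G_{I_1}+G_{I_2}+D_I^j-ED_I^j$. Let $a_j$ be the maximum of $2^{-j/2}\|G_I\|_p$ over these $I$. By (3.4) and (3.7),
$$a_j\le(2\kappa)^{1/p}2^{-1/2}a_{j-1}+C\sqrt K,\qquad a_0\le2.$$
Choosing $\kappa$ close to $1$, we obtain
$$\|G_I\|_p\le C\sqrt K\,2^{j/2}.\tag{3.8}$$

Up to a constant, $\sum_{i\in I}f_i=G_I+\sum_{l>j}D_I^l$. Inserting this into the Whitney decomposition produces three kinds of terms.

*Two truncated sums.* By (3.8), $|\operatorname{Cov}(G_I,G_{I'})|\le CK2^j\lambda(2^j)$. The total is at most $CK\Lambda n$.

*A truncated sum and a layer $l>j$.* Lemma 3.1 gives $\lambda_{\beta,\alpha}\le4\lambda^{\beta/\alpha}\le4\lambda^{1/p}$. In either order, the covariance is therefore at most $4\lambda(2^j)^{1/p}\|G\|_p\|D^l\|_q$. By (3.7), (3.8) and Hölder's inequality, its sum over $\mathcal W_j$ is at most
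$$C\sqrt K\,2^{-\gamma(l-j)}\big(n\lambda(2^j)\big)^{1/p}m_l^{1/q}.$$
Apply Hölder's inequality again for each fixed $l-j$. The total is at most $C\sqrt K\Lambda^{1/p}n$.

*Two layers.* Put
$$T_{l,l'}=\sum_{j<l\wedge l'}\ \sum_{\mathcal W_j}\operatorname{Cov}(D_I^l,D_{I'}^{l'}).$$
The definition of $\lambda$, (3.7) and Hölder's inequality give
$$|T_{l,l'}|\le C\Lambda2^{\gamma(l'-l)}m_l^{1/q}m_{l'}^{1/p}.$$
For $l'\ge l$ there is a second bound, with the exponents interchanged. All index pairs in $T_{l,l'}$ satisfy $0<k-i<2^{l+1}$. Let $Q$ run over the dyadic intervals of length $2^l$, and let $Q^*$ be the union of $Q$ and its two predecessors. Taking absolute values and using (3.7), we get
$$|T_{l,l'}|\le2\cdot2^{(l+l')/2}\sum_Q\|N_{Q^*}^l\|_p\|N_Q^{l'}\|_q\le C2^{-\gamma(l'-l)}m_l^{1/p}m_{l'}^{1/q}.$$
Both products of powers of $m_l,m_{l'}$ are at most $m_l+m_{l'}$. Hence
$$\sum_{l,l'}|T_{l,l'}|\le Cn\sum_{t\in\mathbb Z}\min(\Lambda2^{\gamma t},2^{-\gamma t})\le Cn\Lambda^{1/2}.$$
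The three estimates prove (3.6). □

For $\delta>0$ we need a moment bound for a single layer. It has the form of Rio's inequality for strong mixing (see Rio (2017)), with $\lambda^{1/\delta}$ in place of the strong mixing coefficient.

**Lemma 3.7.** *Let $\delta>0$, $2<p<2+\kappa$ and $p\le3$. Let $X_i$ be centered, with $|X_i|\le1$ and $E|X_i|\le u$. Suppose that for an integer $L\ge1$,*
$$\lambda(2^tL)^{1/\delta}\le Au2^{-(1+\kappa)t},\qquad t=0,1,\dots$$
*Then for $n\ge L$ and $|I|\le n$,*
$$\|S_I\|_p\le CL\{(nu/L)^{1/p}+(nu/L)^{1/2}\},$$
*where $C$ depends only on $\alpha,\beta,p,\kappa,A$.*

*Proof.* We treat $e=2$ first and then $e=p$. Put
$$a_t=\max_{|I|\le2^tL}E|S_I/L|^e,\qquad\phi_t=u2^t+(u2^t)^{e/2},\qquad M_t=M\vee\max_{i\le t}\frac{a_i}{\phi_i},$$
where $M\ge1$ is a large constant. Since $a_0\le u$, we have $M_0=M$. It suffices to bound $M_t$.

Choose $\eta>0$ with $p\le(2+\kappa)(1-\eta)$, and let $t'=\lfloor(1-\eta)t\rfloor$. For $|I|\le2^{t+1}L$, write $S_I/L=U+W+V$. Here $U$ uses the first $2^tL$ indices, $W$ the next $2^{t'}L$, and $V$ the rest. Then $E|W|^e\le2^{-\eta t}M_t\phi_t$.

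Since $|U|,|V|\le2^t$, the right side of (3.1), with a small fixed $d>0$, is at most
$$C\big(u2^{-(1+\kappa)t'}2^{et}\big)^da_t^{1-d}\le C2^{-\eta dt}M_t\phi_t.$$
For $e=2$, this bounds $|EUV|$. For $e=p$, use (3.2). By the case $e=2$, the additional products such as $E|U|^{p-1}E|V|$ are at most $C(u2^t)^{p/2}$. For large $M$, they are absorbed by
$$M_t(\phi_{t+1}-2\phi_t)=M_t(2^{p/2}-2)(u2^t)^{p/2}.$$
In both cases, $E|U+V|^e\le(1+C2^{-\eta dt})M_t\phi_{t+1}$. Minkowski's inequality gives $M_{t+1}\le(1+C2^{-ct})M_t$, so $M_t$ is bounded. □

The last lemma supplies the counterexample for $\delta=0$. Its proof uses the weighted Hölder argument familiar from Hilbert's inequality.

Let $\theta>0$ be small, and put $\pi_j=\theta\ell(4^{j+1})$. Define random finite sets, starting from $\mathcal C_0=\{0\}$. With probability $1-\pi_j$, put $\mathcal C_j=\mathcal C_{j-1}$. Otherwise put
$$\mathcal C_j=\mathcal C_{j-1}\cup(\max\mathcal C_{j-1}+H_j+\mathcal C'_{j-1}).$$
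Here $\mathcal C'_{j-1}$ is a copy of $\mathcal C_{j-1}$, the gap $H_j$ is uniform on $\{4^j+1,\dots,2\cdot4^j\}$, and all choices are independent. The set $\mathcal C_j$ has diameter at most $4^{j+1}$. Up to translation, its law is invariant under reflection.

Fix $J$, and put
$$M=4^{J+1},\qquad\mu=E|\mathcal C_J|=\prod_{j=1}^J(1+\pi_j),\qquad\nu=\sum_{t\in\mathbb Z}\operatorname{Law}(t+\mathcal C_J).$$
Take a Poisson process of sets, called clusters, with intensity $u\nu$. Let $Z_t$ be the number of clusters containing $t$. This sequence is strictly stationary.

**Lemma 3.8.** *Let $\delta=0$. For all small $\theta$, all $J$, and all $0<u\le u_0(\theta,J)$, the sequence $\{Z_t\}$ satisfies $\lambda(n)\le C\theta\ell(n)$ for every $n\ge1$. The constant depends only on $\alpha$.*

*Proof.* We may assume $\pi_j\le\frac12\wedge(2^{\alpha\wedge\beta}-1)$. For $n>M$ we have $\lambda(n)=0$, so fix $n\le M$. For a cluster $x$, put $x^-=x\cap(-\infty,0]$ and $x^+=x\cap[n,\infty)$. When these sets are nonempty, put
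$$a=1-\max x^-,\qquad b=1+\min x^+-n.$$
Call $x$ a *bridge* if both are nonempty. We first show that, for nonempty $x^-$,
$$E_\nu\big[(a/b)^\beta I(x\text{ is a bridge})\mid x^-\big]\le\tau:=C\theta\ell(n).\tag{3.9}$$

Generate the cluster from left to right, and stop at $y=\max x^-$. Call level $j$ *open* if the level $j-1$ subcluster containing $y$ is the first or only part of its level $j$ subcluster. The points up to $y$ determine the open levels, since gaps of different levels have different lengths. The rest of the cluster arises by visiting the open levels in increasing order and appending, with probability $\pi_j$, a gap $H_j$ and a copy $\mathcal C'_{j-1}$.

There are no further points in $(-\infty,0]$ exactly when every gap appended at an open level is at least $a$. This condition is a product event over the open levels. Given $x^-$, the levels thus remain independent, and the copies keep their laws. Moreover, a prescribed gap is appended at level $j$ with probability at most $2\pi_j4^{-j}$.

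If $\min x^+$ lies in the copy appended at level $j$, then $a,b,n\le4^{j+1}$. Sum $b^{-\beta}I(b\le4^{j+1})$ over all translates of this copy. The translates lying entirely in $[n,\infty)$ contribute at most $C4^{j\alpha}$. Each gap of level $i$ in the copy contributes at most $C4^{i\alpha}$. The expected number of such gaps is at most $\prod_{i<l<j}(1+\pi_l)\le2^{\alpha(j-i)}$. The expected total is therefore at most $C4^{j\alpha}$, and the left side of (3.9) is at most
$$C\sum_{j:\,4^{j+1}\ge a\vee n}\pi_j(a4^{-j})^\beta\le C\theta\ell(n).$$
By reflection, (3.9) also holds for $(b/a)^\alpha$ given $x^+$. We take $\theta$ so small that $\tau\le1/4$.

In the Poisson process, let $N_0$ count the bridges. Let $N_-$ count the other clusters with $x^-\ne\emptyset$ and $a\le M$. Let $N_+$ count the other clusters with $x^+\ne\emptyset$ and $b\le M$. All three have mean $O(u)$. Define
$$W=2^{N_+-N_-}\prod_{\text{bridges}}(a/b)^{\alpha\beta}.$$

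Condition on the collection $\mathcal P$ of all nonempty traces $x^-$, and suppose that $k$ of them have $a\le M$. Only these can extend to bridges, and they extend independently. The count $N_+$ is independent of the traces and their extensions, and $E2^{N_+/\alpha}\le2$ for small $u$. By (3.9),
$$E[W^{1/\alpha}I(N_0\ge1)\mid\mathcal P]\le2\{(\tfrac12+\tau)^k-2^{-k}\}\le C\tau.$$
The same bound holds for $W^{-1/\beta}$ given the future traces.

Let $U$ and $V$ be centered functions of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge n}$. Hölder's inequality, applied to $|U|W$ and $|V|/W$, yields
$$E|UV|I(N_0\ge1)\le C\tau\|U\|_{1/\alpha}\|V\|_{1/\beta}.$$
Given $N_0=0$, the variables $U$ and $V$ are independent. Since they are centered,
$$|EUVI(N_0=0)|=\frac{|EUI(N_0\ge1)|\,|EVI(N_0\ge1)|}{P(N_0=0)}\le\frac{P(N_0\ge1)}{P(N_0=0)}\|U\|_{1/\alpha}\|V\|_{1/\beta}.$$
For small $u$, the last fraction is at most $\theta\ell(M)$. Centering at most doubles each norm, so the lemma follows. □

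We now prove the theorems. We first record that (2.2) follows from Lemma 3.6. Indeed, choose $j_0$ with $\sum_{j\ge j_0}\lambda(2^j)\le\Lambda_0$, and apply the lemma to each residue class modulo $2^{j_0}$.

*Proof of Theorem 2.1.* The implication (a)⇒(b) follows by taking $w_{ni}=1/n$.

**(c)⇒(a).** Divide $[1,n]$ into consecutive groups, closing each one as soon as its sum of $|w_{ni}|$ reaches $w_n$. Let $\xi_k$ be the sum of $w_{ni}\varepsilon_{ni}/(2w_n)$ over the $k$th group. After appending zeros, we have $N=\lceil C/w_n\rceil+1\to\infty$ variables. They satisfy A3, and A2 gives
$$\operatorname{Var}\sum_{k=1}^N\xi_k\ge cN.\tag{3.10}$$
By convexity, $P(|\xi_k|>2t)\le\min\{1,E(X-t)^+/t\}$. Integration against $t^{r-1}$ shows that the $\xi_k$ are stochastically dominated by a variable in $L_r$, which we again call $X$. We must prove that the standardized sum of the $\xi_k$ is asymptotically normal. By (3.10), centered terms of variance $o(N)$ may be discarded.

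*Case 1: $\delta\le0$.* Use blocks of length $m=\lfloor N^c\rfloor$, with $c>0$ small, separated by gaps of length $\lfloor\log N\rfloor$. There are $k=O(N/m)$ of each. By repeated halving, the sum over all gaps has variance at most
$$(1+\rho(m))^{\lceil\log_2k\rceil}\,Ck\log^2N=N^{1-c+o(1)}.$$
This remains true after truncating and centering the $\xi_i$. The block sums $Y_i$ have lag-one coefficient tending to zero. By Lemma 3.3, it remains to check that $N^\eta\sum E|Y_i|^p=o(N^{p/2})$.

If $\delta=0$ and $r>2$, take $p=r\wedge3$ and $\eta=c$. Then $\sum E|Y_i|^p\le CNm^{p-1}$, which suffices for small $c$.

If $\delta=0$ and $r=2$, truncate at $\log N$ and center. By (2.2), the discarded part has variance at most $CN\,EX^2I(X>\log N)=o(N)$. Now $\sum E|Y_i|^3\le CNm^2\log N$, which again suffices.

If $\delta<0$, choose $t_N\to\infty$ with $t_N=o(\sqrt N)$ and $\sqrt N\,EXI(X>t_N)\to0$. This is possible because $EX^2<\infty$. Truncate at $t_N$ and center. By Lemma 3.4, the discarded part has variance at most
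$$C\{(N\,EXI(X>t_N))^2+N\,EX^2I(X>t_N)\}=o(N).$$
The same lemma gives $\sum E|Y_i|^3\le C(Nm^2+Nt_N)=o(N^{3/2})$. Here $\eta=0$, so Case 1 is complete.

*Case 2: $\delta>0$.* Put $s=r/(r-2)>1$ and $b_j=2^{js}\ell(2^j)^{1/\delta}$. By monotonicity, (2.1) is equivalent to
$$\sup_J\sum_{j=J}^{2J}b_j<\infty.\tag{3.11}$$
In particular, $b_j$ is bounded. Let $\kappa=(s-1)/2$, and let $u_j$ be proportional to $2^{-js}\sum_{i\ge0}2^{-\kappa|i-j|}b_i$, with $u_0=1$. Then
$$\lambda(2^j)^{1/\delta}\le Cu_j,\qquad2^{-2s}\le\frac{u_{j+1}}{u_j}\le2^{-1-\kappa},\qquad\sup_J\sum_{j=J}^{2J}2^{js}u_j<\infty.\tag{3.12}$$
The last bound holds because shifting a window in (3.11) by $t$ increases its sum by at most $|t|\sup b_j$.

Let $h_j$ be the least $h\ge0$ with $P(X>h)\le u_j$. Since $EX^r<\infty$ and $u_j$ decreases geometrically, $\sum u_jh_j^r<\infty$. Put
$$v_j=2^ju_jh_j^2=(2^{js}u_j)^{1-2/r}(u_jh_j^r)^{2/r}.$$
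Hölder's inequality and (3.12) show that, for every fixed $A$,
$$\sum_{J\le j\le AJ}v_j\to0\qquad(J\to\infty).\tag{3.13}$$

Decompose $\xi_i$ into the centered versions of $\xi_iI(h_{j-1}<|\xi_i|\le h_j)$, $j\ge1$. Let $S_I^j$ be the sum of the $j$th layer over $I$. Choose $p\in(2,3]$ so close to $2$ that $p<2+\kappa$, that $\gamma=1/2-1/p$ satisfies $(2s+1)\gamma\le1/2$, and that Lemma 3.1(ii) gives
$$\lambda_{1/p,1/p}\le4\lambda^{2\gamma/\delta}.\tag{3.14}$$

Put $P_j=2^j/u_j$. Lemma 3.7, with $L=2^j$ and $u=4^su_j$, yields
$$\|S_I^j\|_p\le C(mv_j)^{1/2}\{1+(P_j/m)^\gamma\}\qquad(|I|\le m,\ m\ge2^j).\tag{3.15}$$
Minkowski's inequality also gives $\|S_I^j\|_p\le C|I|h_ju_j^{1/p}$. For $|I|\le2^i$, use the first bound if $j\le i$ and the second if $j>i$. In view of (3.12), both give
$$\|S_I^j\|_p\le C2^{i/2}u_i^{-\gamma}2^{-\gamma|i-j|}v_j^{1/2}.$$

Sum this over any set $\mathcal J$ of layers, and apply the Cauchy–Schwarz inequality. By (3.14), $\lambda_{1/p,1/p}(2^i)\le Cu_i^{2\gamma}$. The Whitney decomposition therefore gives
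$$\operatorname{Var}\sum_{j\in\mathcal J}S_I^j\le C|I|\sum_{0\le i\le\log_2|I|}\ \sum_{j\in\mathcal J}2^{-\gamma|i-j|}v_j.\tag{3.16}$$
Equal and adjacent indices are covered by the term $i=0$.

Let $j_*$ be the largest $j$ with $P_j\le N$. Then $c\log_2N\le j_*\le\frac12\log_2N$ for large $N$. By (3.13) and (3.16), the layers $j>j_*$ together have variance $o(N)$. We discard them.

Use blocks of length $m=\lfloor N^{1-c}\rfloor$, separated by gaps of length $m'=\lfloor\sqrt N\rfloor$. There are $k=O(N^c)$ blocks. Since $\lambda$ decays polynomially, we can choose $c<1/4$ so that $k\lambda(m')\to0$ and $k^2\lambda(m')^{2\gamma/\delta}\to0$. By (3.16), the sum over the gaps has $L_2$ norm at most $Ck(m'\log N)^{1/2}=o(\sqrt N)$.

For $j\le j_*$ we have $P_j\le N2^{j-j_*}$. Thus (3.15) bounds each block sum by
$$\|Y_i\|_p\le Cm^{1/2}\log N+Cm^{1/p}N^\gamma\sum_{j\le j_*}2^{-\gamma(j_*-j)}v_j^{1/2}.$$
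The last sum tends to zero, so $\sum E|Y_i|^p=o(N^{p/2})$. By (3.14), the covariances between distinct blocks add up to $o(N)$. Now (3.3) and (3.10) prove (a).

**(b)⇒(c).** Suppose that (c) fails. We give a counterexample in each possible case. The device of adding independent, increasingly rare components follows Herrndorf (1983) and Bradley (1987). Below, $\{\Gamma_t\}$ is an i.i.d. standard normal sequence, independent of everything else. It ensures that $\operatorname{Var}S_n\ge n$.

*Case 1: $\delta=0$, $r=2$ and $\sum\ell(k)/k=\infty$.* Take independent sequences $Z^{(k)}$ from Lemma 3.8, with $\theta_k=2^{-k}\theta_0$ and $\theta_0$ small. Denote their parameters by $J_k,M_k,\mu_k,u_k$. Since $\sum_j\ell(4^j)=\infty$, we can choose increasing $J_k$ such that
$$4^{-k}\mu_k\ge2kR_k,\qquad R_k=1+\sum_{l<k}(M_l+1).$$
Put $n_k=2M_k$. Choose $u_k$ so small that Lemma 3.8 applies and $(u_k\mu_k)^{1/2}\le1/n_k$. Define
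$$X_t^{(k)}=2^{-k}\frac{Z_t^{(k)}-u_k\mu_k}{(u_k\mu_k)^{1/2}},\qquad\varepsilon_t=\Gamma_t+\sum_{k\ge1}X_t^{(k)}.$$
Then $\operatorname{Var}X_t^{(k)}=4^{-k}$ and $E|X_t^{(k)}|\le2^{1-k}/n_k$.

For $\delta=0$, the coefficient $\lambda$ is subadditive over independent sequences. For two sequences, let $\mathcal F$ be generated by the second, and write
$$\operatorname{Cov}(U,V)=E\operatorname{Cov}(U,V\mid\mathcal F)+\operatorname{Cov}(E(U\mid\mathcal F),E(V\mid\mathcal F)).$$
Hölder's and Jensen's inequalities bound the two terms through the respective coefficients. Induction and martingale convergence extend this to countably many sequences. Hence $\{\varepsilon_t\}$ has $\lambda(n)\le C\ell(n)$.

For one cluster sequence, $\operatorname{Var}\sum_{t=1}^nZ_t=u\int|x\cap[1,n]|^2\,d\nu$. This lies between $(n-M)u\mu^2$ and $(M+1)nu\mu$. Estimating the components $l<k$ in $L_2$ and the others in $L_1$, we obtain
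$$E|S_{n_k}|\le(R_kn_k)^{1/2}+2,\qquad\operatorname{Var}S_{n_k}\ge kR_kn_k.$$
The standardized sums thus tend to zero in probability along $n_k$, and (b) fails.

*Case 2: $\delta>0$ and $r=2$.* Herrndorf (1983) proved the following. For any sequence of numbers in $(0,1)$, there is a strictly stationary orthonormal sequence whose strong mixing coefficients are bounded by these numbers and for which $S_n/\sqrt n$ does not converge to $N(0,1)$. Take the bounds to be $O(\ell(n)^{1/\delta})$. Orthogonality and mixing force mean zero, and Lemma 3.1 gives $\lambda\le4\lambda_{0,0}^\delta=O(\ell)$.

*Case 3: $\delta>0$, $r>2$, and (3.11) fails.* Put $\tau_j=2^{-js}(b_j\wedge1)$ and $\pi_j=\tau_j-\tau_{j+1}\ge0$. The sums in (3.11) stay unbounded when $b_j$ is replaced by $b_j\wedge1$. This is clear if $b_j$ is bounded, and otherwise it follows from $b_{j-t}\ge2^{-st}b_j$. Summation by parts gives
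$$\sum_{j=J}^{2J}(b_j\wedge1)\le C+CB(J),\qquad B(J)=\sum_{j=J}^{2J}2^{js}\pi_j.$$
Hence $B(J)$ is unbounded. Choose $J_k>2J_{k-1}$ such that
$$V_k:=4^{-k}B(J_k)^{1-2/r}\ge k(1+V_1+\dots+V_{k-1}).$$
Set $h_j=2^{-k}B(J_k)^{-1/r}2^{j/(r-2)}$ for $J_k\le j\le2J_k$, and $h_j=0$ for all other $j$. Then
$$\sum_j\pi_jh_j^r<\infty,\qquad\sum_{j=J_k}^{2J_k}2^j\pi_jh_j^2=V_k.$$

Let $\zeta_{j,t}$ be independent symmetric variables with values in $\{-1,0,1\}$ and $P(\zeta_{j,t}\ne0)=2^{-j}\pi_j$. Define
$$\varepsilon_t=\Gamma_t+\sum_jh_j\sum_{i=0}^{2^j-1}\zeta_{j,t-i}.$$
Since $\sum\pi_j\le1$, we also have $\sum\pi_jh_j^2<\infty$. Rosenthal's inequality for independent variables gives $E|\varepsilon_t|^r<\infty$.

Consider the $\zeta$'s that enter both $(\varepsilon_t)_{t\le0}$ and $(\varepsilon_t)_{t\ge n}$. They all vanish outside an event of probability at most $\sum_{2^j>n}\pi_j\le\ell(n)^{1/\delta}$. Replacing them by zero makes the two families independent. Thus $\lambda_{0,0}(n)\le6\ell(n)^{1/\delta}$, and so $\lambda(n)=O(\ell(n))$.

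The sum over $[1,n]$ of component $j$ has variance between $(n-2^j)2^j\pi_jh_j^2$ and $n2^j\pi_jh_j^2$. For $n_k=2^{2J_k+1}$, it follows that $\operatorname{Var}S_{n_k}\ge n_kV_k/2$. The Gaussian part and the components $j<J_k$ together have variance at most $n_kV_k/k$. The remaining components vanish on $[1,n_k]$ outside an event of probability at most
$$\sum_{j\ge J_k}2^{-j}\pi_j(n_k+2^j)\le(2^{J_k+1}+1)2^{-sJ_k}\to0.$$
Again the standardized sums tend to zero in probability along $n_k$. This proves the theorem. □

*Proof of Theorem 2.2.* Inequality (2.2) was obtained above. In the stationary case, choose $m'=2^{j_0}$ with $\sum_{j\ge j_0}\lambda(2^j)\le\Lambda_0$. Then choose $m\ge m'$ with $\operatorname{Var}S_m>3\operatorname{Var}S_{m'}$. Divide the indices into alternating blocks of lengths $m$ and $m'$. Lemma 3.6 applies to each of the two sequences of block sums, and gives
$$\|S_{k(m+m')}\|_2\ge\sqrt{k/2}\,\big(\|S_m\|_2-\sqrt3\,\|S_{m'}\|_2\big).$$
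Hence $\liminf n^{-1}\operatorname{Var}S_n>0$. Apply Theorem 2.1 with $r=2$, $\ell(k)=\lambda(k)+1/k$ and $w_{ni}=1/n$. □

## References

[1] R. C. Bradley, *The central limit question under $\rho$-mixing*, Rocky Mountain Journal of Mathematics, **17**, 95–114, 1987.

[2] R. C. Bradley, W. Bryc, *Multilinear forms and measures of dependence between random variables*, Journal of Multivariate Analysis, **16**, 335–367, 1985.

[3] R. C. Bradley, M. Peligrad, *Invariance principles under a two-part mixing assumption*, Stochastic Processes and their Applications, **22**, 271–289, 1986.

[4] P. Doukhan, P. Massart, E. Rio, *The functional central limit theorem for strongly mixing processes*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, **30**, 63–82, 1994.

[5] A. A. Georgiev, *Local properties of function fitting estimates with applications to system identification*, in: Mathematical Statistics and Applications, Reidel, Dordrecht, 141–151, 1985.

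[6] N. Herrndorf, *Stationary strongly mixing sequences not satisfying the central limit theorem*, Annals of Probability, **11**, 809–813, 1983.

[7] I. A. Ibragimov, *A note on the central limit theorem for dependent random variables*, Theory of Probability and its Applications, **20**, 135–141, 1975.

[8] H. Y. Liang, B. Y. Jing, *Asymptotic properties for estimates of nonparametric regression models based on negatively associated sequences*, Journal of Multivariate Analysis, **95**, 227–245, 2005.

[9] M. Matsui, *Can we further improve the central limit theorem for stationary $\rho$-mixing sequences?*, arXiv:2609.04638, 2026.

[10] F. Merlevède, M. Peligrad, *The functional central limit theorem under the strong mixing condition*, Annals of Probability, **28**, 1336–1352, 2000.

[11] M. Peligrad, *On the central limit theorem for $\rho$-mixing sequences of random variables*, Annals of Probability, **15**, 1387–1394, 1987.

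[12] M. Peligrad, *On the central limit theorem for weakly dependent sequences with a decomposed strong mixing coefficient*, Stochastic Processes and their Applications, **42**, 181–193, 1992.

[13] M. Peligrad, S. Utev, *Central limit theorem for linear processes*, Annals of Probability, **25**, 443–456, 1997.

[14] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, Berlin, 2017.

[15] G. G. Roussas, L. T. Tran, D. A. Ioannides, *Fixed design regression for time series: asymptotic normality*, Journal of Multivariate Analysis, **40**, 262–291, 1992.

[16] S. K. Samura, S. Wang, L. Chen, X. Wang, F. Zhang, *Complete consistency and asymptotic normality for the weighted estimator in a nonparametric regression model under dependent errors*, Journal of Mathematical Inequalities, **18** (2), 685–704, 2024.

[17] S. A. Utev, *Central limit theorem for dependent random variables*, in: Probability Theory and Mathematical Statistics, Vol. II, Mokslas, Vilnius, 519–528, 1990.
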